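\documentclass[times,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\dd{\mathrm{d}}
\def\Var{\mathop{\rm Var}\nolimits}
\def\Cov{\mathop{\rm Cov}\nolimits}
\def\eps{\varepsilon}
\def\Vh{\widehat V}
\def\Vc{\check V}
\def\Vt{\widetilde V}
\def\cT{\mathcal T}

\begin{document}
\begin{frontmatter}
\title{Efficient rank-based proxies for latent variables in high-dimensional factor copula models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a factor copula model, a few latent variables account for the dependence among many observed ones. Fan and Joe showed that proxies for the latent variables are consistent as the sample size $N$ and the dimension $D$ increase, if the margins and the parametric families of the linking copulas are known. We construct proxies from ranks alone. In the 1-factor and oblique factor models, their mean squared error is, to first order, that of the conditional expectation proxy in the completely known model plus $1/(6N)$. No relation between $N$ and $D$ is needed, and the studentized error is asymptotically normal. In the 1-factor model this risk is locally asymptotically minimax, with the exact constant. For the bi-factor model, a matching procedure is consistent. Under Lipschitz conditions, with groups of comparable size, its mean squared error is $O(D^{-1}+N^{-2/3})$, which is the minimax rate for the group latent variables.
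\end{abstract}

\begin{keyword}
adaptive estimation \sep bi-factor \sep factor scores \sep minimax risk \sep proxy variables \sep ranks
\end{keyword}
\end{frontmatter}

\section{Introduction}

Factor copulas \cite{KJ13,KJ15} join each observed variable to one or more latent variables through bivariate linking copulas. They keep the parsimony of Gaussian factor analysis and allow tail dependence and asymmetry. Estimates of the latent variables, called proxies, are used to interpret the factors, to select the linking copulas and to avoid numerical integration.

Krupskii and Joe \cite{KJ22} take the rank of an unweighted average as a proxy. Fan and Joe \cite{FJ} use the conditional expectation of the latent variable given the observed ones. Their main result (Theorem 13 in the arXiv version) covers the 1-factor, oblique factor and bi-factor models. It states that the proxies with estimated parameters have error $o_p(1)$ as $N,D\to\infty$; for one factor, the proof gives the order $D^{-1/2}+N^{-1/2}$. The margins and the parametric family of every linking copula are assumed known, although choosing these families is one of the purposes of a proxy.

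Related work obtains either efficiency or freedom from parametric assumptions. Cui and Xu \cite{CX1,CX2} establish asymptotic normality of latent variable estimates, with oracle efficiency for bi-factor and other block designs in \cite{CX1}. They require each conditional density to be a known function of a linear predictor. Without a parametric model, Douglas \cite{Do} proves consistency of the ranked total score for item responses. Ghanbari et al.\ \cite{Gh} give the uniform bound $O_p\{N^{-1/2}+(\log N/D)^{1/2}\}$ for an unweighted proxy when $\log^5N=o(D)$. Neither of these two results concerns efficiency.

We show that both properties can be had together. In the 1-factor model, let $\Vt_i$ be the conditional expectation proxy computed from the true copulas and margins. We construct a function $\Vh_i$ of the ranks such that
\begin{equation}\label{eq-main}
\E(\Vh_i-V_i)^2=\E(\Vt_i-V_i)^2+\frac1{6N}+o\Bigl(\frac1D+\frac1N\Bigr),
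\end{equation}
however $N$ and $D$ tend to infinity. We also prove that the right-hand side cannot be reduced in the local minimax sense. The assumptions allow the Gaussian, Student $t$, Frank, Clayton and Gumbel copulas in unknown combinations. Expansion \eqref{eq-main} carries over to the oblique factor model. For the bi-factor model we again dispense with known families and margins, and we show that the cost for the group latent variables has order $N^{-2/3}$ instead of $N^{-1}$.

Several ingredients are borrowed. Locally optimal item weights go back to Birnbaum \cite{Bi}, and smoothing on a ranked score to Ramsay \cite{Ra}. Estimating a score function from a small subsample is a device of Bickel \cite{Bk}. The lower bounds use the van Trees inequality \cite{GL} and Assouad's method \cite{Ts}. Matching on noisy measurements of latent variables appears in \cite{ZLZ,Fe}, and alternating between two sets of variables to isolate a common factor appears in \cite{LT}. The step that gives \eqref{eq-main} is to rank the locally weighted score within the sample. This removes the bias of the estimated score functions, so they may converge very slowly.

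Section~\ref{sec-models} sets out the models and Section~\ref{sec-proxies} defines the proxies. Section~\ref{sec-known} gives the benchmark risk in a known model. The main results are in Section~\ref{sec-unknown}, and open questions are in Section~\ref{sec-disc}. The appendices contain examples and proofs.

\section{Factor copula models with unknown margins}\label{sec-models}

The data are $N$ independent copies of a $D$-vector. Its components $X_j$ (or $X_{jg}$) have unknown continuous distribution functions, and $U_j$ (or $U_{jg}$) are their transforms to $U(0,1)$. All latent variables are $U(0,1)$. A leading subscript $i$ or $l$ indexes the observation vector.

\textbf{1-factor copula model.} Given $V=v$, the variables $U_1,\ldots,U_D$ are independent with densities $c_j(\cdot,v)$, where $c_j$ is the density of the linking copula $C_j$. Write $\E_v$, $\P_v$ and $\Var_v$ for conditioning on $V=v$. Let $\ell_j=\partial\log c_j/\partial v$, $m_j(v)=\E_vU_j$ and $I_j(v)=\E_v\ell_j(U_j,v)^2$, and define
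\[
m(v)=\frac1D\sum_{j=1}^Dm_j(v),\qquad I(v)=\frac1D\sum_{j=1}^DI_j(v),\qquad \sigma_D^2=\int_0^1\frac{\dd v}{I(v)}.
\]
The conditional expectation proxy of \cite{FJ} is $\Vt_i=\E(V_i\mid U_{i1},\ldots,U_{iD})$.

\textbf{Oblique factor copula model.} There are $G$ known groups, of sizes $d_1,\ldots,d_G$, with $G$ fixed. Group $g$ follows a 1-factor model with latent variable $V_g$, and $(V_1,\ldots,V_G)$ has an arbitrary copula.

\textbf{Bi-factor copula model.} There are $G\ge2$ known groups and independent latent variables $V_0,V_1,\ldots,V_G$. Given these, the $U_{jg}$ are independent with densities
\[
c_{U_{jg}V_0}(u,v_0)\,c_{U_{jg}V_g;V_0}\bigl(C_{U_{jg}|V_0}(u|v_0),v_g\bigr).
\]
For $\bm v=(v_0,v_g)$, let $\bm m_g(\bm v)$ be the conditional mean of $\bm U_g=(U_{1g},\ldots,U_{d_gg})^T$, and let $m_g(\bm v)$ be the average of its entries. Put
\[
\bar m_g(v_0)=\int_0^1m_g(v_0,v_g)\,\dd v_g,\qquad \bm\Gamma_g=\Cov(\bm U_g),\qquad \bm s_g(\bm v)=d_g^{-3/2}\bm\Gamma_g\bm m_g(\bm v).
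\]

\section{Rank-based proxies for the latent variables}\label{sec-proxies}

Fix the index $i$ whose latent variables are to be estimated. All subsets of indices below are chosen without looking at the data, and ties in ranks are broken at random.

\subsection{Proxies in 1-factor and oblique factor models}

Put
\[
n=\min(N,D),\quad K=\lceil\log n\rceil,\quad h=n^{-1/12},\quad \eta=1/\log K,\quad n_1=\lceil n/K\rceil .
\]
Split the indices other than $i$ into a training set $\cT$ of size $n_1$ and a reference set $\mathcal R$ of size $M=N-n_1-1$. A \emph{grid point} is an integer multiple of $h$ in $[\eta,1-\eta]$.

\begin{itemize}
\item Stage 1 (unweighted proxy). Rank each variable over the sample and average the $D$ ranks of each observation. Let $\Vc_l$ be the rank of the $l$th average, divided by $N+1$. The same procedure applied to $\cT$ alone gives $\Vc_l^{\cT}$, $l\in\cT$.

\item Stage 2 (local scores). Cut the range of $X_j$ into $K$ right-closed cells at the training order statistics of ranks $\lceil n_1k/K\rceil$, $1\le k<K$. For a grid point $b$, let $N^+_{jk}$ count the $l\in\cT$ with $X_{lj}$ in cell $k$ and $\Vc^{\cT}_l\in(b,b+h]$. Define $N^-_{jk}$ likewise with $(b-h,b]$. Put
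\[
\hat p_{jk}=\frac{N^+_{jk}+N^-_{jk}}{2n_1h},\qquad \hat p'_{jk}=\frac{N^+_{jk}-N^-_{jk}}{n_1h^2}.
\]
Let $\hat\psi_{jk}$ be $\hat p'_{jk}/(\hat p_{jk}+K^{-2})$ truncated to $[-K^3,K^3]$, and let $\hat\psi_j$ equal $\hat\psi_{jk}$ on cell $k$. Define
\[
T_l=\frac1D\sum_j\hat\psi_j(X_{lj}),\qquad \widehat J=\frac1D\sum_{j,k}\hat\psi_{jk}\,\hat p'_{jk}.
\]

\item Stage 3 (local ranking). Let $\hat b$ be the multiple of $h$ nearest to $\Vc_i$. If it is not a grid point, set $\Vh_i=\Vc_i$ and $\widehat J=1$. Otherwise use Stage 2 with $b=\hat b$ and set
\begin{equation}\label{eq-proxy}
\Vh_i=\frac1M\sum_{l\in\mathcal R}\Bigl[1\{\Vc_l<b-h\}+1\{|\Vc_l-b|\le h,\ T_l\le T_i\}\Bigr].
\end{equation}
\end{itemize}
In the oblique factor model, these stages applied to group $g$ define $\Vh_{ig}$.

\subsection{Proxies in the bi-factor model}\label{sec-biproxy}

Let $d=\min_gd_g$ and $Q=\lfloor\min\{(N/4)^{1/3},d^{1/2}\}\rfloor$. Take disjoint index sets $\cT,\mathcal A,\mathcal B,\mathcal C$ of size $Q^3$, with $i\in\mathcal C$. Divide each of $\mathcal A$ and $\mathcal B$ into $Q$ blocks of size $Q^2$.

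\begin{itemize}
\item Stage 1 (summaries). Transform each variable by its empirical distribution function $\widehat F_{jg}$ in $\cT$, giving vectors $\widehat{\bm U}_{lg}$ with averages $\bar U_{lg}$. Let $\widehat{\bm\Gamma}_g$ be their sample covariance matrix over $\cT$, and put $\bm S_{lg}=d_g^{-3/2}\widehat{\bm\Gamma}_g\widehat{\bm U}_{lg}$.

\item Stage 2 (matching twice). In block $r$ of $\mathcal B$, let $k_r$ minimize $\|\bm S_{k2}-\bm S_{i2}\|$ over $k$. In block $t$ of $\mathcal A$, let $l_{rt}$ minimize $\|\bm S_{l1}-\bm S_{k_r1}\|$ over $l$. Ties go to the smallest index.

\item Stage 3 (proxies). Put
\[
Y_i=Q^{-2}\sum_{r,t}\bar U_{l_{rt}2},\qquad \Vh_{ig}=Q^{-2}\sum_{r,t}1\{\bar U_{l_{rt}g}\le\bar U_{ig}\},\quad g\ge2 .
\]
Define $\Vh_{i1}$ in the same way with groups 1 and 2 interchanged. Compute $Y_l$ for all $l\in\mathcal C$, and let $\Vh_{i0}$ be the rank of $Y_i$ among them, divided by $Q^3+1$.
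\end{itemize}

\section{Mean squared error of proxies: model known}\label{sec-known}

In the 1-factor model the linking copulas may change with $D$. The constants below may not, and all limits are uniform over models with the same constants.

\begin{assumption}\label{a1}
There is $\kappa>0$ such that $m(v')-m(v)\ge\kappa(v'-v)$ for $0<v<v'<1$.
\end{assumption}

\begin{assumption}\label{a2}
(a) Each $c_j(u,\cdot)$ is positive and twice continuously differentiable on $(0,1)$, and for some $A\ge1$,
\[
I_j(v)+\int_0^1|\partial_v^2c_j(u,v)|\,\dd u\le A\{v(1-v)\}^{-A}.
\]
(b) For each $\eps>0$ there is $L_\eps$ with the following property. For every $j$ and $v\in[\eps,1-\eps]$, some function $\phi$, with supremum norm and Lipschitz constant at most $L_\eps$, satisfies $\E_v\{\ell_j(U_j,v)-\phi(U_j)\}^2\le\eps$.
\end{assumption}

\begin{remark}
Assumption~\ref{a1} fixes the orientation of $V$ and constrains only an average, so individual links need not be monotone. Assumption~\ref{a2} allows unbounded densities and scores. Both hold for any combination of positively dependent Gaussian, Frank, Clayton, Gumbel and $t_\nu$ ($\nu\ge2$) copulas and their survival versions, with parameters in compact sets; see Appendix~\ref{app-fam}.
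\end{remark}

\begin{theorem}[Risk of the conditional expectation proxy]\label{th-known}
Under Assumptions~\ref{a1} and~\ref{a2}, $\sigma_D^2$ is bounded away from $0$ and $\infty$, and $\E(\Vt_i-V_i)^2=\sigma_D^2/D+o(1/D)$.
\end{theorem}

This is the value suggested by classical results on posterior normality \cite{CS}, and it serves here as a benchmark. For Gaussian links with loadings $\alpha_j$, it is $\sigma_D^2/D=\{2\pi\sqrt3\sum_j\alpha_j^2/(1-\alpha_j^2)\}^{-1}$.

\section{Optimality of proxies with unknown copulas and margins}\label{sec-unknown}

\subsection{1-factor and oblique factor copula models}

\begin{theorem}[Efficiency of the rank-based proxy]\label{th-main}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $n=\min(N,D)\to\infty$. Then:
\begin{enumerate}
\item[(a)] $\E(\Vh_i-V_i)^2=\sigma_D^2/D+1/(6N)+o(1/n)$;
\item[(b)] $\E(\Vh_i-\Vt_i)^2=1/(6N)+o(1/n)$;
\item[(c)] $\bigl\{1/(D\widehat J)+\Vh_i(1-\Vh_i)/N\bigr\}^{-1/2}(\Vh_i-V_i)\to N(0,1)$ in distribution.
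\end{enumerate}
\end{theorem}

\begin{remark}
If $N/D\to\infty$, however slowly, part (b) shows that $\Vh_i$ and $\Vt_i$ differ by $o(D^{-1/2})$ in $L^2$. Part (c) gives prediction intervals for $V_i$ for any relative size of $N$ and $D$.
\end{remark}

Each group of an oblique factor model is a 1-factor model, which gives the next result.

\begin{corollary}[Oblique factor copula model]
Suppose group $g$ satisfies Assumptions~\ref{a1} and~\ref{a2}. Then Theorems~\ref{th-known} and~\ref{th-main} hold for $\Vh_{ig}$ and the proxy $\E(V_{ig}\mid\bm U_{ig})$ of \cite{FJ}, with $d_g$ in place of $D$.
\end{corollary}

For the lower bound, fix $c_1,\ldots,c_D$. Given a density $f$ on $(0,1)$ with distribution function $F$, let $\P_f$ be the following model. The variable $W_i$ has density $f$; given $W_i=w$, the $X_{ij}$ are independent with densities $c_j(\cdot,w)$; and $V_i=F(W_i)$. This is a 1-factor copula model, and $f=1$ gives the original one. Let $\mathcal F_N$ be the set of continuously differentiable densities with $\|f-1\|_\infty+\|f'\|_\infty\le N^{-1/5}$.

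\begin{theorem}[Local asymptotic minimax risk]\label{th-lower}
Let $c_1,\ldots,c_D$ satisfy Assumptions~\ref{a1} and~\ref{a2}. As $n\to\infty$,
\[
\inf_{V^*}\sup_{f\in\mathcal F_N}\E_f(V^*-V_i)^2\ge\frac{\sigma_D^2}D+\frac1{6N}-o(1/n).
\]
The infimum is over all estimators, which may use the raw data and $c_1,\ldots,c_D$. If each $U_j$ is stochastically increasing in $V$, then $\Vh_i$ attains this bound.
\end{theorem}

\subsection{Bi-factor copula model}

Consistency requires continuity, monotonicity, and two groups that each determine $V_0$.

\begin{assumption}\label{a3}
The functions $m_g(v_0,\cdot)$ and $\bar m_2$ are nondecreasing. For each $\eps>0$ there is $\delta>0$, not depending on the group sizes, such that for $\bm v\in[\eps,1-\eps]^2$ and $\bm v'\in(0,1)^2$:
\begin{enumerate}
\item[(a)] $\|\bm v-\bm v'\|\le\delta$ implies $d_g^{-1/2}\|\bm m_g(\bm v)-\bm m_g(\bm v')\|\le\eps$, for all $g$;
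\item[(b)] $|v_g-v_g'|\ge\eps$ implies $|m_g(v_0,v_g)-m_g(v_0,v_g')|\ge\delta$, for all $g$;
\item[(c)] $|v_0-v_0'|\ge\eps$ implies $|\bar m_2(v_0)-\bar m_2(v_0')|\ge\delta$ and $\|\bm s_g(\bm v)-\bm s_g(\bm v')\|\ge\delta$ for $g=1,2$.
\end{enumerate}
\end{assumption}

A rate requires a quantitative version.

\begin{assumption}\label{a4}
There are $\kappa,L>0$ such that all difference quotients of $m_g(v_0,\cdot)$ and of $\bar m_2$ are at least $\kappa$, and for $\bm v,\bm v'\in(0,1)^2$,
\[
d_g^{-1/2}\|\bm m_g(\bm v)-\bm m_g(\bm v')\|\le L\|\bm v-\bm v'\|\quad(\text{all }g),\qquad
\|\bm s_g(\bm v)-\bm s_g(\bm v')\|\ge\kappa\|\bm v-\bm v'\|\quad(g=1,2).
\]
\end{assumption}

\begin{theorem}[Consistency and minimax rate in the bi-factor model]\label{th-bi}
Consider the proxies of Section~\ref{sec-biproxy}, with $d=\min_gd_g\ge2$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a3}, $\E(\Vh_{ig}-V_{ig})^2\to0$ as $\min(N,d)\to\infty$, for $g\in\{0,\ldots,G\}$.
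\item[(b)] Under Assumption~\ref{a4}, $\E(\Vh_{ig}-V_{ig})^2\le C(d^{-1}+N^{-2/3})$ for $g\in\{0,\ldots,G\}$, where $C$ depends only on $\kappa$, $L$ and $G$.
\item[(c)] There are $\kappa,L,c>0$ such that, for $g\ge1$, every estimator of $V_{ig}$ has mean squared error at least $c(d_g^{-1}+N^{-2/3})$ in some bi-factor copula model satisfying Assumption~\ref{a4}.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (b) and (c) match when the group sizes are comparable. The conditions on $\bm s_1$ and $\bm s_2$ play the role of the full-rank condition on the loading matrix in \cite{FJ}. Appendix~\ref{app-bi} has Gaussian examples for Assumption~\ref{a3} and Frank examples for Assumption~\ref{a4}. The latter must hold up to the boundary of the square, and we do not claim it for Gaussian links.
\end{remark}

\section{Discussion and further research}\label{sec-disc}

In the 1-factor model, not knowing $D$ margins and $D$ linking copulas adds $1/(6N)$ to the first-order risk. This is the error of estimating $V_i$ from its exact rank among $V_1,\ldots,V_N$. In the bi-factor model a group latent variable is a conditional rank given $V_0$, and its estimation contains a nonparametric regression problem.

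Our conditions replace the parametric likelihood conditions of \cite{FJ}, and neither set implies the other. The tuning sequences were chosen to work for all values of the constants in the assumptions. They are not meant as recommendations for moderate samples. The following questions remain open.

(a) For the bi-factor model we have not found the exact constant. We also do not know whether $N^{-2/3}$ can be improved for the global latent variable.

(b) The proofs use conditional independence. Under weak residual dependence, the efficient scores would have to account for that dependence.

\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}
\section*{Appendices}

\section{Derivations for the examples}

\subsection{Parametric linking copulas}\label{app-fam}

Take finitely many families with compact parameter sets. Suppose $c$ is positive and smooth in $v$, that $c$ and $\ell$ are jointly continuous in $(u,v)$ and the parameter, and that $\E_v(\ell^4+|\partial_v\ell|)$ is at most a power of $1/\{v(1-v)\}$. Then Assumption~\ref{a2}(a) follows from $\partial_v^2c=(\ell^2+\partial_v\ell)c$.

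By Dini's theorem, $\P_v(U\notin[\tau,1-\tau])\to0$ as $\tau\to0$, uniformly in the parameter and in $v\in[\eps,1-\eps]$. By the fourth moment bound, a continuous cutoff near $u=0,1$ therefore changes $\ell$ little in $L^2(\P_v)$. The cut-off scores are bounded and equicontinuous, so they can be uniformly approximated by Lipschitz functions. This gives Assumption~\ref{a2}(b).

It remains to check the moment bound and to bound $m_j'(v)=-\int_0^1\partial_vC_j(u|v)\,\dd u$ from below. Both properties pass to survival copulas.

\emph{Gaussian}, $0<\alpha<1$. With $w=\Phi^{-1}(v)$, the score in $w$ is normal and has a constant derivative, which gives the moment bound. Also $m_j=\Phi(\beta w)$ with $\beta=\alpha/\sqrt{2-\alpha^2}<1$, so $m_j'\ge\beta$.

\emph{Frank}, $\theta>0$. The log-density is smooth on the closed square, and $-\partial_vC(u|v)>0$ on $(0,1)\times[0,1]$.

\emph{Clayton}, $\theta>0$. Put $t=v^\theta(u^{-\theta}-1)$. Then $v\ell=(1+2\theta)/(1+t)-1-\theta$, so $v\ell$ and $v^2\partial_v\ell$ are bounded. Also $-\partial_vC(u|v)=(1+\theta)v^{-1}t(1+t)^{-2-1/\theta}$, which is at least a constant times $1/v$ for $u\in[v/4,v/2]$.

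\emph{Gumbel}, $\theta>1$. Put $x=-\log u$, $y=-\log v$ and $z=(x^\theta+y^\theta)^{1/\theta}$. Up to a function of $x$,
\[
\log c=y-z+(\theta-1)\log y+(1-2\theta)\log z+\log(z+\theta-1).
\]
The moment bound follows from $z\ge y$, $0\le z_y\le1$ and $0\le z_{yy}\le(\theta-1)/y$. Further, $C(u|v)=e^{y-z}(y/z)^{\theta-1}$ and $-\partial_vC(u|v)\ge(\theta-1)e^yC(u|v)x^\theta/(yz^\theta)$. The integral in $u$ over $\min(y,1)\le x\le2\min(y,1)$ is bounded below.

\emph{Student} $t_\nu$, $0<\alpha<1$, $\nu\ge2$. On the $t_\nu$ scale, the observed variable given the latent value $w$ is $\alpha w+s(w)Z$, where $Z\sim t_{\nu+1}$ and $s(w)^2=(1-\alpha^2)(\nu+w^2)/(\nu+1)$. The first two $w$-derivatives of the log-density are bounded, which gives the moment bound. With an independent $Z'\sim t_\nu$, we have $m_j=\P\{Z'/s(w)-Z\le\alpha w/s(w)\}$. For $w\ge0$, reducing the coefficient of $Z'$ increases this probability, because $Z$ is symmetric and unimodal. Hence $\dd m_j/\dd w\ge c(w/s)'\ge c'(1+w)^{-3}$, while $\dd w/\dd v\ge c(1+w)^{\nu+1}$. Symmetry covers $w<0$.

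\subsection{Bi-factor models with two types of variables}\label{app-bi}

Suppose a group consists of two types of variables, each making up at least a third of it, with conditional means $\bm a(\bm v)=(a_1(\bm v),a_2(\bm v))^T$. Let $\gamma$ be the smallest eigenvalue of $\Cov\{\bm a(V_0,V_g)\}$. Put $\bm y=\bm m_g(\bm v)-\bm m_g(\bm v')$ and $\bm x=\bm a(\bm v)-\bm a(\bm v')$. Then $\bm y^T\bm\Gamma_g\bm y\ge\Var\{\bm y^T\bm m_g(V_0,V_g)\}\ge\gamma d_g^2\|\bm x\|^2/9$ and $\|\bm y\|\le d_g^{1/2}\|\bm x\|$. Hence
\[
\|\bm s_g(\bm v)-\bm s_g(\bm v')\|\ge(\gamma/9)\|\bm a(\bm v)-\bm a(\bm v')\|.
\]
For two Gaussian types with positive, non-proportional loading vectors, $\bm a$ is a homeomorphism of $(0,1)^2$ that increases in both arguments. Such groups satisfy Assumption~\ref{a3}.

Call $\bm a$ \emph{triangular} if it is Lipschitz and nondecreasing, $a_1$ depends only on $v_0$, and $\partial a_1/\partial v_0$ and $\partial a_2/\partial v_g$ are bounded away from zero. Then $\bm a$ has a Lipschitz inverse. Also $\gamma$ is bounded below, since $\Var(a_1)$ and $\E\Var(a_2\mid V_0)$ are. Such groups satisfy Assumption~\ref{a4}. An example has positively dependent Frank links, except that the local link of the first type is the independence copula.

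\section{Main proofs}

\subsection{Preliminaries}

In the upper bounds we may take $X=U$, since the proxies depend only on ranks. We write $\|\cdot\|_q$ for the $L^q$ norm and $c,C,C_q$ for positive constants. Besides the Hoeffding and Berry--Esseen inequalities, we use two standard facts.
\begin{itemize}
\item The empirical distribution function of $r$ i.i.d.\ vectors in $\mathbb R$ or $\mathbb R^2$ has supremum error with $L^q$ norm at most $C_qr^{-1/2}$ \cite{Ki}.
\item A sum of $r$ independent centered Euclidean vectors of length at most $a$ has $L^q$ norm at most $C_qa\sqrt r$, in any dimension (Marcinkiewicz--Zygmund).
\end{itemize}

\begin{lemma}\label{l-sort}
Let $(Y_l,V_l)$, $l\le r$, be exchangeable, with $V_l$ i.i.d.\ uniform. Let $R_l$ be the rank of $Y_l$ and let $\gamma$ be nondecreasing. For $q\ge1$,
\[
\|\gamma(V_{(R_l)})-\gamma(V_l)\|_q\le2\|Y_l-\gamma(V_l)\|_q,\qquad \|V_{(R_l)}-R_l/(r+1)\|_q\le C_qr^{-1/2}.
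\]
\end{lemma}

\begin{proof}
Pairing two sequences in increasing order minimizes the sum of $q$th powers of their distances. So $\sum_l|Y_l-\gamma(V_{(R_l)})|^q\le\sum_l|Y_l-\gamma(V_l)|^q$. Exchangeability and the triangle inequality give the first bound. The second follows from the bound for the empirical distribution function.
\end{proof}

In Stage 1 with $r$ observations, the average rank divided by $r$ differs from $m(V_l)$ by at most $C_q(r^{-1/2}+D^{-1/2})$ in $L^q$. Lemma~\ref{l-sort} with $\gamma=m$ and Assumption~\ref{a1} give
\begin{equation}\label{eq-pilot}
\|\Vc_l-V_l\|_q\le C_qn^{-1/2},\qquad\|\Vc^{\cT}_l-V_l\|_q\le C_qn_1^{-1/2}.
\end{equation}

Call a quantity \emph{negligible} if it is $O(n^{-q})$ for every $q$, and an event negligible if its probability is. Write $O^*(a)$ for a quantity bounded by $CK^Ca$.

On $\mathcal I=[\eta/2,1-\eta/2]$, the bound in Assumption~\ref{a2}(a) is $O\{(\log K)^A\}$, hence at most $K$ for large $n$. For bounded $\phi$, Fubini's theorem gives $\partial_v\E_v\phi(U_j)=\E_v(\phi\ell_j)$, and in particular $\E_v\ell_j=0$. It also shows that
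\begin{equation}\label{eq-lip}
\E_v\phi(U_j)\ \text{ and }\ \E_v(\phi\ell_j)\ \text{ are Lipschitz in $v\in\mathcal I$, with constant }K\|\phi\|_\infty .
\end{equation}

\subsection{Discretized information and estimated scores}

Put $p_{jk}(v)=\P_v\{(k-1)/K<U_j\le k/K\}$ and
\[
J(v)=\frac1D\sum_{j,k}\frac{p'_{jk}(v)^2}{p_{jk}(v)+K^{-2}} .
\]

\begin{lemma}\label{l-info}
(a) $I\ge\kappa^2$ and $J\le I$. For any positive integer $K$, $I-J\le2\eps+3L_\eps^2/K$ on $[\eps,1-\eps]$.

(b) For large $n$, $J\ge\kappa^2/8$ on $\mathcal I$, and $J$ is Lipschitz there with constant $O^*(1)$.
\end{lemma}

\begin{proof}
(a) First, $\kappa\le m'=D^{-1}\sum_j\E_v(U_j\ell_j)\le I^{1/2}$. Next, minimizing over step functions $\phi$ with value $\phi_k$ on $((k-1)/K,k/K]$ gives
\[
I_j-\sum_k\frac{p_{jk}'^2}{p_{jk}+K^{-2}}=\min_\phi\Bigl\{\E_v(\ell_j-\phi)^2+K^{-2}\sum_k\phi_k^2\Bigr\}.
\]
Take for $\phi_k$ the value at $k/K$ of the function in Assumption~\ref{a2}(b). The expression in braces is then at most $2\eps+2L_\eps^2/K^2+L_\eps^2/K$.

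(b) Rounding $U_j$ up to a multiple of $1/K$ gives $D^{-1}\sum_{j,k}(k/K)p'_{jk}\ge m'-K^{-1/2}\ge\kappa/2$. By the Cauchy--Schwarz inequality, the square of the left side is at most $2J$. The Lipschitz bound follows from \eqref{eq-lip}.
\end{proof}

Given the training sample and a grid point $b$, let $T$ be the Stage 2 statistic of a new observation. Put $\mu(v)=\E_vT$ and $s^2(v)=D\Var_vT$.

\begin{lemma}\label{l-train}
Outside a negligible event determined by the training sample, for all grid points $b$ and all $|v-b|\le2h$,
\[
\mu'(v)=J(b)+O^*(h^{1/2}),\qquad s^2(v)=s_b^2+O^*(h^{1/2}),\qquad\widehat J=J(b)+O^*(h).
\]
Here $s_b^2$ is nonrandom and $J(b)^2/I(b)\le s_b^2\le J(b)$. In particular, $s_b^2\ge c/K$.
\end{lemma}

\begin{proof}
Let $\Delta=\max_{l\in\cT}|\Vc_l^{\cT}-V_l|$. By \eqref{eq-pilot}, $\|\Delta\|_q\le C_qn_1^{1/q-1/2}\le C_q'n^{-1/3}$ for $q\ge12$. Let $Z_j$ be $\Delta+1/n_1$ plus the supremum distance between $C_j$ and the empirical distribution function of $(U_{lj},V_l)$, $l\in\cT$. By the Minkowski and Markov inequalities,
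\begin{equation}\label{eq-good}
D^{-1}\sum_jZ_j\le n^{-1/4}=h^3
\end{equation}
outside a negligible event. Only this average is used, so $D$ may be arbitrarily large. Assume \eqref{eq-good}.

The cut points of variable $j$ are within $Z_j$ of the points $k/K$. Copulas are 1-Lipschitz in each argument, so the empirical distribution function of $(U_{lj},\Vc^{\cT}_l)$ is within $Z_j$ of $C_j$. Hence $N^+_{jk}/n_1=\int_b^{b+h}p_{jk}+O(Z_j)$, and similarly for $N_{jk}^-$. By \eqref{eq-lip},
\[
|\hat p_{jk}-p_{jk}(b)|+|\hat p'_{jk}-p'_{jk}(b)|=O^*(h+Z_j/h^2).
\]
Let $\psi_j$ equal $\psi_{jk}=p'_{jk}(b)/\{p_{jk}(b)+K^{-2}\}$ on $((k-1)/K,k/K]$. Since $|\psi_{jk}|\le K^3$, truncation does not increase the error, and $\hat\psi_{jk}-\psi_{jk}=O^*(h+Z_j/h^2)$. With \eqref{eq-good}, this proves the claim on $\widehat J$.

The set $E_j$ of points whose estimated and exact cells have different indices has length at most $KZ_j$. Thus $\int_0^1\P_w(U_j\in E_j)\,\dd w\le KZ_j$. Averaging over $w\in[v,v+h]$ and using \eqref{eq-lip} gives $\P_v(U_j\in E_j)\le KZ_j/h+Kh$. As $|\hat\psi_j-\psi_j|\le2K^3$, we obtain
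\[
D^{-1}\sum_j\E_v(\hat\psi_j-\psi_j)^2=O^*(h).
\]
By the Cauchy--Schwarz inequality, replacing $\hat\psi_j$ by $\psi_j$ changes $\mu'(v)$ and $s^2(v)$ by $O^*(h^{1/2})$. By \eqref{eq-lip}, then replacing $v$ by $b$ changes them by $O^*(h)$. The resulting quantities are $J(b)=D^{-1}\sum_j\Cov_b(\psi_j,\ell_j)$ and $s_b^2:=D^{-1}\sum_j\Var_b\psi_j$. Finally, $J(b)^2\le s_b^2I(b)$ and $s_b^2\le D^{-1}\sum_{j,k}\psi_{jk}^2p_{jk}(b)\le J(b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-main}(a) and (c)}

In Steps 1 and 2 we fix a grid point $b$ and a training sample for which Lemma~\ref{l-train} holds. Then $\mu'\ge c$ on $[b-2h,b+2h]$. Put $\lambda=K^4D^{-1/2}$, so that $\lambda=o(h)$. By Hoeffding's inequality, for every $w$,
\begin{equation}\label{eq-hoef}
\P_w\{|T-\mu(w)|\ge\lambda\}\le2e^{-K^2/2},
\end{equation}
which is negligible.

\emph{Step 1: ranking removes the bias.} Define $H(t)=b-h+\int_{b-h}^{b+h}\P_w(T\le t)\,\dd w$. We claim that, uniformly for $|v-b|\le2h/3$ and $|t-\mu(v)|\le\lambda$,
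\begin{equation}\label{eq-H}
H(t)=w_0+o(n^{-1/2}),\qquad w_0:=v+\{t-\mu(v)\}/J(b).
\end{equation}
Let $a=2\lambda/J(b)$. The interval $[w_0-a,w_0+a]$ lies in $[b-h,b+h]$. On it, Lemma~\ref{l-train} gives
\[
t-\mu(w)=J(b)(w_0-w)+O^*\{(h/D)^{1/2}\}.
\]
At the endpoints, this is $\pm2\lambda\{1+o(1)\}$. Since $\mu$ is increasing, \eqref{eq-hoef} shows that $\P_w(T\le t)-1\{w<w_0\}$ is negligible on the rest of $[b-h,b+h]$.

Inside the interval, the Berry--Esseen error for $T$ is at most $CK^3/\{s(w)D^{1/2}\}=O^*(D^{-1/2})$. Using Lemma~\ref{l-train} to replace $s(w)$ by $s_b$, we get
\[
\P_w(T\le t)=\Phi\bigl\{D^{1/2}J(b)(w_0-w)/s_b\bigr\}+O^*(h^{1/2}).
\]
Because $\Phi(x)+\Phi(-x)=1$, the first term integrates to exactly $a$ over the interval. The second integrates to $O^*\{(h/D)^{1/2}\}=o(n^{-1/2})$. This proves \eqref{eq-H}.

\emph{Step 2: an idealized proxy.} Let $V_i^b$ be \eqref{eq-proxy} with $\Vc_l$ replaced by $V_l$. Condition on $V_i=v$, where $|v-b|\le2h/3$. Given $T_i$, the variable $MV_i^b$ is binomial with success probability $H(T_i)=v+O(h)$. By \eqref{eq-hoef} and \eqref{eq-H},
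\begin{equation}\label{eq-exp}
V_i^b-v=\frac{T_i-\mu(v)}{J(b)}+\{V_i^b-H(T_i)\}+\zeta,\qquad\|\zeta\|_2=o(n^{-1/2}).
\end{equation}
The first two terms are orthogonal and $M/N\to1$. Therefore
\begin{equation}\label{eq-cond}
\E_v(V_i^b-v)^2=\frac{s_b^2}{DJ(b)^2}+\frac{v(1-v)}N+o(1/n).
\end{equation}
The ratio $s_b^2/J(b)^2$ lies between $1/I(b)$ and $1/J(b)\le8/\kappa^2$. By Lemma~\ref{l-info}, $J(b)-J(v)=o(1)$, and $I-J\to0$ uniformly on compact subsets of $(0,1)$. So the ratio is $1/I(v)+o(1)$ uniformly on such sets.

\emph{Step 3: comparison with $\Vh_i$.} Put $\delta=h^2$. Fix $b$ and $l\in\mathcal R$. By \eqref{eq-pilot} and \eqref{eq-hoef}, outside a negligible event, Lemma~\ref{l-train} holds and both observations $i$ and $l$ satisfy $|\Vc-V|\le\delta$ and $|T-\mu(V)|\le\lambda$. If also $\hat b=b$, then $|V_i-b|\le h/2+\delta$.

The $l$th summands of $\Vh_i$ and $V_i^b$ then agree unless $V_l$ is within $\delta$ of $b-h$ or $b+h$. In those cases $|\mu(V_l)-\mu(V_i)|\ge ch>2\lambda$. Near $b-h$ we have $T_l<T_i$, and both summands are $1$. Near $b+h$ we have $T_l>T_i$, and both are $0$. So they agree in every case. Averaging over $l$ and summing over the at most $1/h$ grid points shows that
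\[
\sum_b\E\bigl[(\Vh_i-V_i^b)^2\,1\{\hat b=b\}\bigr]\quad\text{is negligible.}
\]

\emph{Step 4: the risk.} Let $\mathcal G$ be the set of $v$ at distance less than $h/2-\delta$ from a grid point. Its complement has length $O(\eta)$. If $V_i\in\mathcal G$, then outside a negligible event $\hat b$ is the grid point nearest to $V_i$. By Step 3 and \eqref{eq-cond}, this case contributes
\[
\int_0^1\Bigl\{\frac1{DI(v)}+\frac{v(1-v)}N\Bigr\}\dd v+o(1/n)=\frac{\sigma_D^2}D+\frac1{6N}+o(1/n).
\]
If $V_i\notin\mathcal G$, then up to negligible errors $\Vh_i$ is either $\Vc_i$ or one of at most two $V_i^b$ with $|V_i-b|\le h/2+\delta$. The former contributes $O(\eta^{1/2}/n)$, by \eqref{eq-pilot} with $q=4$. The latter contribute $O(\eta/n)$, by \eqref{eq-cond}. This proves (a).

\emph{Step 5: normality.} Let $v\in\mathcal G\cap[\eps,1-\eps]$. By the Berry--Esseen inequality, the standardized first term of \eqref{eq-exp} is asymptotically normal. Given $T_i$, the second term divided by $\{v(1-v)/N\}^{1/2}$ is asymptotically standard normal, uniformly in $T_i$. The two standardized terms therefore converge jointly to independent normal variables. Hence
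\[
\bigl[1/\{DI(v)\}+v(1-v)/N\bigr]^{-1/2}(V_i^b-v)\to N(0,1),
\]
uniformly in such $v$. Lemmas~\ref{l-info} and~\ref{l-train} give $\widehat J/I(v)\to1$, and part (a) gives $\Vh_i-V_i=o_p(1)$. Integrate over $v$, use Step 3, and let $\eps\to0$. This proves (c). \qed

\subsection{Proof of Theorem~\ref{th-lower}}

Take $i=1$ and assume without loss of generality that $V^*\in[0,1]$. Fix $\eps\in(0,1/8)$ and a positive integer $R$. Constants may depend on both, except where stated.

Define $J$ with a fixed integer $K\ge3L_\eps^2/\eps$. On $[\eps,1-\eps]$ we then have $J\le I\le J+3\eps$, and $J$ is Lipschitz uniformly in $D$. Let $\chi$ be the piecewise linear function equal to $1$ on $[2\eps,1-2\eps]$ and to $0$ outside $[\eps,1-\eps]$. The function $a=\chi/(J+3\eps)$ is bounded and Lipschitz, uniformly in $D$. It satisfies
\[
\int a^2I\le\int a,\qquad\int a\ge\sigma_D^2-C\eps,\qquad\int a\ge c,
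\]
where $C$ depends only on $\kappa$.

Let $\phi_r(w)=\sqrt2\cos(\pi rw)$ and $\Psi_r(w)=\int_0^w\phi_r$, so that $\int\Psi_r^2=(\pi r)^{-2}$. Put $f_\theta=1+\sum_{r\le R}\theta_r\phi_r$. Give the $\theta_r$ independent priors with density $\tau^{-1}\cos^2\{\pi\theta_r/(2\tau)\}$ on $[-\tau,\tau]$, where $\tau=N^{-1/4}$. Each prior has Fisher information $\pi^2/\tau^2$, and $f_\theta\in\mathcal F_N$ for large $N$.

Reveal $W_2,\ldots,W_N$. The corresponding observations then carry no further information, so we may take $V^*$ to be a function of $(\bm X_1,W_2,\ldots,W_N)$. Let $p$ be the joint density of $(\theta,\bm X_1,W_1,\ldots,W_N)$, and define
\[
\Xi=\frac1D\,\frac{\partial_{w_1}\{a(w_1)p\}}p+\frac1N\sum_{r\le R}\Psi_r(w_1)\frac{\partial_{\theta_r}p}p,\qquad
B=\frac1D\int a+\frac1N\sum_{r\le R}\frac1{\pi^2r^2}.
\]
Then $B$ is of exact order $1/n$. The target is $V_1=W_1+\sum_r\theta_r\Psi_r(W_1)$. Integration by parts in $w_1$ and in each $\theta_r$ has no boundary terms and gives
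\[
\E\{(V^*-V_1)\Xi\}=\frac1D\E\{a(W_1)f_\theta(W_1)\}+\frac1N\sum_r\E\Psi_r(W_1)^2=\{1+o(1)\}B .
\]
Write $\Xi=\Xi_1+\Xi_2+\Xi_3$, where
\[
\Xi_1=\frac{a(W_1)}D\sum_j\ell_j(X_{1j},W_1),\qquad
\Xi_2=\frac1N\sum_{l\ge2}\sum_r\Psi_r(W_1)\frac{\phi_r(W_l)}{f_\theta(W_l)} .
\]
The remainder $\Xi_3$ consists of $D^{-1}(a'+af_\theta'/f_\theta)(W_1)$, the term $l=1$ omitted from $\Xi_2$, and the terms with the prior scores. So $\|\Xi_3\|_2=O(D^{-1}+N^{-3/4})=o(n^{-1/2})$.

Given $(\theta,W_1)$, the variables $\Xi_1$ and $\Xi_2$ are independent and centered. As the $\phi_r$ are orthonormal and $f_\theta\to1$ uniformly,
\[
\E(\Xi_1+\Xi_2)^2=\{1+o(1)\}\Bigl(\frac1D\int a^2I+\frac1N\sum_r\int\Psi_r^2\Bigr)\le\{1+o(1)\}B .
\]
By the Cauchy--Schwarz inequality, $\E(V^*-V_1)^2\ge\{1-o(1)\}B$. Letting $R\to\infty$ and $\eps\to0$ gives the lower bound, since $\sum_r(\pi r)^{-2}=1/6$.

For attainment, we check that the models $\P_f$ satisfy the assumptions with common constants. For large $N$, we have $1/2\le f\le2$ and $|f'|\le1$. The margin $G_j$ of $X_j$ has density $g_j(x)=\int c_j(x,w)f(w)\,\dd w\in[1/2,2]$. At $u=G_j(x)$ and $v=F(w)$, the new linking density is $c_j(x,w)/g_j(x)$ and its score is $\ell_j(x,w)/f(w)$. Assumption~\ref{a2} follows by the chain rule and a change of variables.

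The new conditional mean is $\int g_j(x)\{1-C_j(x|w)\}\,\dd x$. By stochastic monotonicity, its increments in $w$ are at least half those of $m_j$. So Assumption~\ref{a1} holds with $\kappa/4$. The new value of $\sigma_D^2$ is $\int f^3/I=\sigma_D^2+o(1)$. Theorem~\ref{th-main}(a), which is uniform, completes the proof. \qed

\subsection{Proof of Theorem~\ref{th-known} and Theorem~\ref{th-main}(b)}

The bounds on $\sigma_D^2$ follow from $I\ge\kappa^2$ and Assumption~\ref{a2}(a). The argument above with $\theta=0$, keeping only the first terms of $\Xi$ and $B$, gives $\E(\Vt_i-V_i)^2\ge\sigma_D^2/D-o(1/D)$.

Since $\Vt_i$ is also the conditional expectation of $V_i$ given the whole sample and the tie-breaking variables,
\[
\E(\Vh_i-V_i)^2=\E(\Vt_i-V_i)^2+\E(\Vh_i-\Vt_i)^2 .
\]
Theorem~\ref{th-main}(a) with $N=D^2$ now gives the upper bound in Theorem~\ref{th-known}. For general $N$, the same identity gives Theorem~\ref{th-main}(b). \qed

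\subsection{Proof of Theorem~\ref{th-bi}}

\emph{Errors of the summaries.} Let
\[
Z=\sum_g\Bigl[d_g^{-1}\|\widehat{\bm\Gamma}_g-\bm\Gamma_g\|_F+\Bigl\{d_g^{-1}\sum_j\sup_u|\widehat F_{jg}(u)-u|^2\Bigr\}^{1/2}\Bigr].
\]
Each matrix entry and each supremum here is $O(Q^{-3/2})$ in $L^4$. Hence $\|Z\|_4=O(Q^{-3/2})$ and $\P(Z>1/Q)=O(Q^{-2})$. The loss is at most one, so we may fix a training sample with $Z\le1/Q$.

For $l\notin\cT$, put $\bm V_{lg}=(V_{l0},V_{lg})$ and
\[
e_{lg}=\|\bm S_{lg}-\bm s_g(\bm V_{lg})\|+|\bar U_{lg}-m_g(\bm V_{lg})| .
\]
We have $\|\bm\Gamma_g\|\le d_g$, and the columns of $d_g^{-3/2}\bm\Gamma_g$ have length at most $1/d_g$. So, up to $O(Z)$, both errors are sums of $d_g$ conditionally independent centered terms of length at most $1/d_g$. Thus
\begin{equation}\label{eq-e}
\E(e_{lg}^6\mid\text{all latent variables})\le CQ^{-6}.
\end{equation}
This bound also holds for $e_{k_r1}$, because $k_r$ is selected from the data of group 2. For the same reason, $V_{k_r1}$ is uniform and independent of observation $i$ and of all other blocks.

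Let $\mathcal H$ be generated by all variables of the observations outside $\mathcal A$, together with $V_{l0}$, $V_{l1}$ and $\bm U_{l1}$ for $l\in\mathcal A$. The matches are $\mathcal H$-measurable. Given $\mathcal H$, for $g\ge2$, the pairs $(V_{lg},\bm U_{lg})$, $l\in\mathcal A$, are independent and have their laws given $V_{l0}$. Hence the conditional variances of $Y_i$ and $\Vh_{ig}$ are at most
\begin{equation}\label{eq-var}
Q^{-4}\,\#\{(r,r',t):l_{rt}=l_{r't}\}\le1/Q .
\end{equation}
We treat $g=0$ and $g\ge2$; the case $g=1$ is symmetric.

\emph{Proof of (b).} Under Assumption~\ref{a4}, the functions $\bm s_g$, $m_g$ and $\bar m_2$ are $L$-Lipschitz. Consider one search in group $g\in\{1,2\}$. Condition on the query, with latent vector $\bm v$ and error $e$; the block is independent of it. Let $\rho_l=\|\bm V_{lg}-\bm v\|$, and let $l^*$ be the selected index. We claim that
\begin{equation}\label{eq-nn}
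\E\rho_{l^*}^2\le C(Q^{-2}+e^2).
\end{equation}
Put $\xi=\min_l\|\bm S_{lg}-\bm s_g(\bm v)\|$, which is bounded. For $1/Q\le x\le1$, each member of the block has $\rho_l\le x$ and $e_{lg}\le C/Q$ with probability at least $cx^2$. So $\P(\xi>Cx)\le\exp(-cQ^2x^2)$ and $\E\xi^2\le CQ^{-2}$.

By the triangle inequality, $\kappa\rho_{l^*}\le\xi+2e+e_{l^*g}$. Thus either $\kappa\rho_{l^*}\le2\xi+4e$, or $\rho_{l^*}\le\rho^*:=\max\{\rho_l:e_{lg}>\kappa\rho_l/2\}$, where an empty maximum is zero. By \eqref{eq-e},
\[
\P(\rho^*>x)\le CQ^2\int_x^\infty(Qy)^{-6}\,y\,\dd y\le C(Qx)^{-4}.
\]
So $\E\rho^{*2}\le CQ^{-2}$, which proves \eqref{eq-nn}.

Let $\Delta_{rt}=\|\bm V_{l_{rt}1}-\bm V_{k_r1}\|$. Applying \eqref{eq-nn} to both searches gives
\begin{equation}\label{eq-close}
\E\Delta_{rt}^2\le CQ^{-2},\qquad\E(V_{l_{rt}0}-V_{i0})^2\le CQ^{-2}.
\end{equation}
If $r\ne r'$ and $l_{rt}=l_{r't}$, then $|V_{k_r1}-V_{k_{r'}1}|\le2\max(\Delta_{rt},\Delta_{r't})$. The variable $V_{k_{r'}1}$ is uniform and independent of $(V_{k_r1},\Delta_{rt})$. By symmetry, this event therefore has probability at most $8\E\Delta_{rt}\le C/Q$. Consequently the left side of \eqref{eq-var} has expectation $O(Q^{-2})$.

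It remains to control the conditional means. For $l\in\mathcal A$, \eqref{eq-e} gives $\E(\bar U_{l2}\mid\mathcal H)=\bar m_2(V_{l0})+O(1/Q)$. With \eqref{eq-close} and the variance bound, this yields $\|Y_i-\bar m_2(V_{i0})\|_2\le C/Q$. The pairs $(Y_l,V_{l0})$, $l\in\mathcal C$, are exchangeable, so Lemma~\ref{l-sort} gives $\|\Vh_{i0}-V_{i0}\|_2\le C/Q$.

For $g\ge2$ and $l\in\mathcal A$, put $y_l=L|V_{l0}-V_{i0}|+e_{ig}$. The events $\{\bar U_{lg}\le\bar U_{ig}\}$ and $\{V_{lg}\le V_{ig}\}$ can differ only if $\kappa|V_{lg}-V_{ig}|\le y_l+e_{lg}$. Integrating over the uniform variable $V_{lg}$ and using \eqref{eq-e},
\[
\bigl|\P(\bar U_{lg}\le\bar U_{ig}\mid\mathcal H)-V_{ig}\bigr|
\le\frac2\kappa\Bigl[y_l+\int_0^\infty\min\{1,C(Qx)^{-6}\}\,\dd x\Bigr]\le C(y_l+1/Q).
\]
Averaging over the matches and using \eqref{eq-close} and the variance bound gives $\|\Vh_{ig}-V_{ig}\|_2\le C/Q$. Since $Q^{-2}\le C(d^{-1}+N^{-2/3})$, this proves (b).

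\emph{Proof of (a).} By \eqref{eq-e}, the largest error in any one block is $o_p(1)$. Consider a query whose latent vector is tight in $(0,1)^2$. Some member of the block has a latent vector within $o_p(1)$ of it. By Assumption~\ref{a3}(a), the values of $\bm s_g$ at the query and at the selected neighbor differ by $o_p(1)$. By Assumption~\ref{a3}(c), so do their global latent variables. Applying this first to $i$ and then to $k_r$ gives $V_{l_{rt}0}-V_{i0}=o_p(1)$, uniformly in $(r,t)$.

Assumption~\ref{a3}(a) now gives $\E(\bar U_{l_{rt}2}\mid\mathcal H)=\bar m_2(V_{i0})+o_p(1)$. For fixed $\eps$ and $\bm V_{ig}\in[2\eps,1-2\eps]^2$, parts (a) and (b) of that assumption give
\[
m_g(V_{l_{rt}0},V_{ig}-\eps)+\delta/2\le\bar U_{ig}\le m_g(V_{l_{rt}0},V_{ig}+\eps)-\delta/2,
\]
except on an event whose probability tends to zero. By monotonicity and \eqref{eq-e}, $\P(\bar U_{l_{rt}g}\le\bar U_{ig}\mid\mathcal H)=V_{ig}+o_p(1)$.

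These quantities are bounded, so the limits hold in $L^2$ and can be averaged over $(r,t)$. By \eqref{eq-var}, $\Vh_{ig}-V_{ig}\to0$ and $Y_i-\bar m_2(V_{i0})\to0$ in $L^2$. Lemma~\ref{l-sort} and Assumption~\ref{a3}(c) then give consistency of $\Vh_{i0}$.

\emph{Proof of (c).} Let $\Lambda$ be the logistic distribution function and $W_g=\Lambda^{-1}(V_g)$. In every group, let $\lfloor d_g/2\rfloor$ variables have the first form below, and the others the second:
\[
X_{jg}=V_0+E_{jg},\qquad X_{jg}=\varphi_g(V_0)+W_g+E_{jg}.
\]
Here the $E_{jg}$ are independent $N(0,1)$, and $\varphi_g:[0,1]\to[0,1]$ is nondecreasing and 2-Lipschitz. The copula of $(X_{jg},V_g)$ given $V_0=v_0$ does not depend on $v_0$, so this is a bi-factor copula model.

Since $e^{-|y|}\le\Lambda'(x+y)/\Lambda'(x)\le e^{|y|}$, the marginal density $f_2$ of the second type lies between two constant multiples of $\Lambda'$. In the notation of Appendix~\ref{app-bi}, with $w=\Lambda^{-1}(v_g)$,
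\[
\partial a_2/\partial v_g=\E f_2\{\varphi_g(v_0)+w+E_{jg}\}/\Lambda'(w)
\]
is therefore bounded away from $0$ and $\infty$. So is $\partial a_1/\partial v_0$, and $0\le\partial a_2/\partial v_0\le C$. Thus $\bm a$ is triangular, and Assumption~\ref{a4} holds with absolute constants.

Take $i=1$. If the functions $\varphi_g$ and all latent variables except $W_{1g}$ are known, the problem reduces to at most $d_g$ normal observations with mean $W_{1g}$. The logistic density has Fisher information $1/3$, so the van Trees inequality bounds the risk below by $\{\E\Lambda'(W_{1g})\}^2/(d_g+1/3)\ge c/d_g$.

For the other term, divide $[0,1]$ into $R=\lceil N^{1/3}\rceil$ equal intervals. Let $\omega_r(v)$ be the distance from $v$ to the complement in $\mathbb R$ of the $r$th interval. Take $\varphi_g(v)=v+\sum_r\theta_r\omega_r(v)$, with independent fair $\theta_r\in\{0,1\}$, and keep the other groups fixed. The data can be generated, without knowing $\theta$, from the pairs $(V_{l0},Z_l)$ with $Z_l=\varphi_g(V_{l0})+W_{lg}$. Reveal these pairs. The target is $\Lambda\{Z_1-\varphi_g(V_{10})\}$.

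With probability $1/2$, $V_{10}$ lies in the middle half of some interval, say the $r$th. Condition on $V_{10}$ and on all $\theta_{r'}$ with $r'\ne r$. For $Z_1\in[0,1]$, the targets under $\theta_r=0$ and $\theta_r=1$ differ by at least $c/R$, and both densities of $Z_1$ are at least $c$.

A logistic shift of size $x$ has Kullback--Leibler divergence at most $Cx^2$. So the two densities $p_0,p_1$ of the other $N-1$ pairs satisfy $\mathrm{KL}(p_0,p_1)\le CNR^{-3}\le C$. By \cite[Lemma 2.6]{Ts}, $\int\min(p_0,p_1)\ge\frac12e^{-\mathrm{KL}(p_0,p_1)}\ge c$. The Bayes risk is therefore at least $cR^{-2}\ge c'N^{-2/3}$. The larger of the two lower bounds gives (c). \qed

\end{document}
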